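# Moments of Weak Closed-Loop Optimal Controls in Time-Invariant Stochastic Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of a weak closed-loop strategy is only required to be square-integrable. This paper asks which further moments it has. We consider open-loop solvable, homogeneous stochastic linear-quadratic (LQ) problems with constant coefficients, a nonnegative running cost and a positive definite terminal weight. We prove that the optimal control of least norm, which is the one selected by the perturbation approach, satisfies a reverse Hölder inequality with an exponent $p_n>2$ depending only on the state dimension $n$. Its third moment can be infinite with two states and one Brownian motion. If the number of Brownian motions is unrestricted, $p_n-2$ must tend to zero at least exponentially fast. Under the same assumptions, another weak closed-loop optimal strategy always has outcomes with moments of all orders. Both positive results can fail when the terminal weight is only semi-definite.

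**Keywords.** stochastic linear-quadratic optimal control, weak closed-loop strategy, reverse Hölder inequality, heavy tails, Riccati equation.

**AMS subject classifications.** 49N10, 49N35, 93E20.

## 1. Introduction

Fix $T>0$ and a complete probability space carrying a $d$-dimensional Brownian motion $W$, with augmented natural filtration $\mathbb F=\{\mathcal F_s\}$. We study the state equation
$$dX=(AX+Bu)\,ds+\sum_{j=1}^d(C_jX+D_ju)\,dW_j,\quad s\in[t,T],\qquad X(t)=x\in\mathbb R^n,\tag{1.1}$$
with the cost functional
$$J(t,x;u)=\mathbb E\Big\{G[X(T)]+\int_t^T\ell(X,u)\,ds\Big\},\qquad \ell(x,u)=Q[x]+2\langle Sx,u\rangle+R[u].\tag{1.2}$$
All matrices are **constant**. For a symmetric $N$ we write $N[x,y]=\langle Nx,y\rangle$ and $N[x]=N[x,x]$. For an $\mathbb R^m$-valued progressively measurable process $u$ on $[t,T]$, set
$$\|u\|_p=\Big\{\mathbb E\Big(\int_t^T|u|^2ds\Big)^{p/2}\Big\}^{1/p}.$$
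The admissible controls form the space $\mathcal U[t,T]=\{u:\|u\|_2<\infty\}$.

**Problem (SLQ).** Given $(t,x)\in[0,T)\times\mathbb R^n$, minimize $J(t,x;\cdot)$ over $\mathcal U[t,T]$.

The problem is *open-loop solvable* if a minimizer exists for every $(t,x)$. In that case $u^*$ denotes the minimizer with the smallest norm $\|\cdot\|_2$.

Stochastic LQ theory goes back to Wonham [18], and its indefinite version to Chen–Li–Zhou [5]. Sun–Li–Yong [14] showed that an open-loop solvable problem need not have a square-integrable optimal feedback gain. Sun–Wang–Yong [16] proved that the optimal controls $u_\varepsilon$ for the weights $R+\varepsilon I$ converge strongly, and their proof identifies the limit as $u^*$. To represent it by feedback, they introduced *weak closed-loop strategies*, whose gains may blow up at $T$ provided the outcome stays in $\mathcal U[t,T]$. The notion has since been applied to mean-field problems [15] and to partial information [11]. Zhang–Yang–Meng [19] obtained the convergence $u_\varepsilon\to u^*$ for random coefficients.

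These results concern second moments. A deterministic square-integrable gain produces moments of every order, so $\|u_\varepsilon\|_p<\infty$ for all $p$. The optimal controls in both examples of [16] are log-normal and have the same property. This can be lost in the limit.

**Example 1.1.** Let $d=1$, $J=\mathbb E|X(T)|^2$, and
$$dX_1=(-\tfrac12X_1+u_1)\,ds+u_2\,dW,\qquad dX_2=(X_2+u_2)\,ds-X_1\,dW.$$
Put $g(s)=(1-e^{s-T})^{-1}$, so that $\dot g=g^2-g$, and let $\Psi=\operatorname{diag}(3g-1,\,6g^2)$. For any control, the drift of $\Psi[X]+\int|u|^2$ equals
$$\big(u_1+(3g-1)X_1\big)^2+3g\,(u_2+2gX_2)^2.$$
By Lemma 2.3 below, the optimal cost is zero, $\|u^*\|_2^2=\Psi(t)[x]$, and
$$u_1^*=-(3g-1)X_1,\qquad u_2^*=-2gX_2.$$
As in the examples of [16], the gain has a simple pole at $T$. The variables $y_1=\sqrt g\,X_1$ and $y_2=gX_2$ satisfy
$$dy_1=-\tfrac52gy_1\,ds-2\sqrt g\,y_2\,dW,\qquad dy_2=-gy_2\,ds-\sqrt g\,y_1\,dW.$$
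Itô's formula gives $\frac d{ds}\mathbb E(y_2|y|^2)=g\,\mathbb E(y_2|y|^2)$. Hence $\mathbb E|y(s)|^3\to\infty$ as $s\to T$ if $x_2\ne0$. On the other hand,
$$2|y(s)|^2\le\Psi(s)[X(s)]=\mathbb E\Big(\int_s^T|u^*|^2\,\Big|\,\mathcal F_s\Big).$$
Jensen's inequality therefore yields $\|u^*\|_3=\infty$. If $x_2=0\neq x_1$, then $X_2$ becomes nonzero with positive probability, and conditioning gives the same conclusion. So **$\|u^*\|_3=\infty$ for every $x\neq0$**. By Fatou's lemma, $\|u_\varepsilon\|_3\to\infty$.

This leads to the following question. *Does the optimal control selected by the perturbation approach have any moment beyond the second, and can heavy tails be avoided without losing optimality?*

We answer it for open-loop solvable problems with $\ell\ge0$ and $G>0$, and for the indefinite problems that reduce to these by assumption (H) below.

- There is an exponent $p_n>2$, depending on $n$ but not on $m$, $d$, $T$ or the coefficients, such that $\|u^*\|_{p_n}<\infty$ (Theorem 4.1).
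- A change of the gain arbitrarily close to $T$ preserves optimality and restores all moments (Theorem 4.2).
- For $n\ge4$ and $d=2n-2$, there is a problem with $\|u^*\|_p=\infty$ at $p=2+10/(2^{n-1}-6)$ (Example 5.1). Thus no exponent above 2 works in all dimensions.

If $G$ is only semi-definite, the optimal control can be unique and have no moment above the second (Example 5.2).

Multiplicative noise is a classical source of heavy tails (Kesten [10]), and Theorem 4.1 is a self-improvement result in the spirit of Gehring [6] and Kazamaki [9]. Within control theory, the closest works known to us are the study of $L^p$-exact controllability by Wang–Yang–Yong–Yu [17] and the algebraic controllability criteria of Buckdahn–Quincampoix–Tessitore [4], Goreac [7] and Lü–Wang [12]. We know of no earlier result on the higher moments of $u^*$ in the singular case.

The main step is Theorem 3.1. At high decay rates, doubling the noise intensity changes the cost of stabilization by a factor that depends only on $n$. The proof compares two optimal regulators whose closed-loop spectra are separated.

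Section 2 fixes the assumptions and records two lemmas. Section 3 treats rapid stabilization. The moment theorems are proved in Section 4, and Section 5 contains the remaining examples.

## 2. Preliminaries

For $z=(x,u)\in\mathcal Z=\mathbb R^n\times\mathbb R^m$, let $f(z)=Ax+Bu$, $\sigma_j(z)=C_jx+D_ju$ and $\sigma=(\sigma_1,\dots,\sigma_d)$. For a $d$-tuple $\tau$ of vectors, $N[\tau]$ means $\sum_jN[\tau_j]$. For $\kappa>0$ we put
$$\mathcal A_\kappa N(z)=2N[x,f(z)]+\kappa N[\sigma(z)].$$
The letters $c,L$ denote positive constants that **depend only on $n$** and on any parameter shown as a subscript. The letter $K$ denotes constants that may depend on all the data, but not on $(t,x)$.

Our assumption on the weights is the following.

**(H)** There is a symmetric matrix $\Pi<G$ such that $\ell(z)+\mathcal A_1\Pi(z)\ge0$ for all $z\in\mathcal Z$.

By Itô's formula, replacing $(\ell,G)$ by $(\ell+\mathcal A_1\Pi,\,G-\Pi)$ changes $J$ only by $\Pi[x]$. Whenever (H) holds, we may and do assume $\ell\ge0$ and $G>0$.

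**Definition 2.1.** A locally square-integrable $\Theta:[0,T)\to\mathbb R^{m\times n}$ is an *optimal gain* if, for every $(t,x)$, its outcome $u=\Theta X$ belongs to $\mathcal U[t,T]$ and is optimal. In the language of [16], $(\Theta,0)$ is then a weak closed-loop optimal strategy on every $[t,T)$.

Suppose the problem is open-loop solvable. For fixed $t$, the pairs $(x,u)$ with $u$ optimal form a closed linear space. Hence $u^*$ is linear in $x$, and $\|u^*\|_2^2=\Psi(t)[x]$ for a matrix $\Psi(t)\ge0$. The tail of an optimal control is conditionally optimal and may be replaced by any other optimal continuation. Consequently every optimal pair satisfies
$$\Psi(s)[X(s)]\le\mathbb E\Big(\int_s^T|u|^2\,\Big|\,\mathcal F_s\Big),\quad\text{with equality for }u=u^*.\tag{2.1}$$

**Lemma 2.2.** Let $p\ge2$. Let $X$ be an Itô process on $[t,T)$ with deterministic initial value and diffusion coefficient $\tau$. Let $N(\cdot)\ge0$ be deterministic and $C^1$, let $\varphi\ge0$, and denote by $a$ the drift of $Z=N[X]+\int_t^\cdot\varphi$. Assume that all moments of these processes are locally bounded on $[t,T)$. If $a+(p-2)N[\tau]\le b$ for a process $b\ge0$, then
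$$\|Z(s)\|_{L^{p/2}(\Omega)}\le Z(t)+\int_t^s\|b\|_{L^{p/2}(\Omega)}.$$

*Proof.* By Cauchy–Schwarz, $d\langle Z\rangle\le4ZN[\tau]\,ds$. With $\rho=p/2$ and $\epsilon>0$, the drift of $(Z+\epsilon)^\rho$ is therefore at most $\rho(Z+\epsilon)^{\rho-1}b$. Hölder's inequality gives $\frac d{ds}\|Z+\epsilon\|_{L^\rho}\le\|b\|_{L^\rho}$. Integrate and let $\epsilon\to0$. ∎

**Lemma 2.3.** Let $N(r)>0$ be $C^1$ on $(0,r_0]$, let $T-t<r_0$, and set $\mathcal E(r,z)=-N'(r)[x]+\mathcal A_1N(r)(z)+|u|^2$.

(i) If $\mathcal E\ge0$, then every control with $X(T)=0$ satisfies $\|u\|_2^2\ge N(T-t)[x]$.

(ii) Suppose that $\mathcal E\le0$ on the graph of a continuous gain, and that the least eigenvalue of $N(r)$ tends to $\infty$ as $r\to0$. Then the outcome of that gain satisfies $X(T)=0$ and $\|u\|_2^2\le N(T-t)[x]$.

*Proof.* For (i), apply Itô's formula to $N(T-s+\epsilon)[X(s)]$ on $[t,T]$ and let $\epsilon\to0$. For (ii), Itô's formula gives $\mathbb EN(T-s)[X(s)]+\mathbb E\int_t^s|u|^2\le N(T-t)[x]$. Let $s\to T$. ∎

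We also use a standard fact from real algebraic geometry [3]. A semialgebraic function of one variable has a convergent Puiseux expansion at $+\infty$. In particular, if such a function $\phi$ is positive, then $\phi(\lambda)\sim a\lambda^w$ and $\lambda\phi'(\lambda)/\phi(\lambda)\to w$ for some $a>0$ and $w\in\mathbb Q$.

## 3. Rapid Stabilization and the Noise Intensity

In this section (1.1) is considered on $[0,\infty)$. We call it *rapidly stabilizable* if
$$N_\lambda[x]=\inf_u\,\mathbb E\int_0^\infty e^{\lambda s}\big(|X|^2+|u|^2\big)ds$$
is finite for all $\lambda>0$ and $x\in\mathbb R^n$. This is the regulator with a prescribed degree of stability of Anderson–Moore [2]. A system whose states can all be steered to zero in finite time is rapidly stabilizable.

By the classical theory (see [1, 18]), $N_\lambda$ is the unique positive definite solution of an algebraic Riccati equation. Existence comes from the monotone limit of finite-horizon problems, and uniqueness from completing the square. We write the equation as
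$$h_\lambda(z):=\lambda N_\lambda[x]+\mathcal A_1N_\lambda(z)+|z|^2=\Big(I+\sum_jD_j^\top N_\lambda D_j\Big)[u-\Theta_\lambda x],\tag{3.1}$$
where $\Theta_\lambda$ is the optimal feedback matrix. Thus $N_\lambda$ and $\Theta_\lambda$ are semialgebraic in $\lambda$. Also, $N_\lambda$ is nondecreasing in $\lambda$.

The *$\kappa$-system* is obtained by replacing $\sigma$ with $\sqrt\kappa\,\sigma$, and its matrix is denoted by $N^\kappa_\lambda$. For any $Y\geq0$, Itô's formula shows that
$$\lambda Y[x]+\mathcal A_\kappa Y(z)+|z|^2\le0\ \text{ on the graph of a constant gain}\quad\Longrightarrow\quad N_\lambda^\kappa\le Y.\tag{3.2}$$
In what follows, the threshold implicit in "for large $\lambda$" may depend on the system.

**Theorem 3.1.** Suppose that (1.1) is rapidly stabilizable, and let $\theta_n=5^{-n^2-1}$.

(i) For large $\lambda$, $N_{\theta_n\lambda}\le(1-c)N_\lambda$.

(ii) Every $\kappa$-system is rapidly stabilizable, and $L_\kappa^{-1}N_\lambda\le N_\lambda^\kappa\le L_\kappa N_\lambda$ for large $\lambda$.

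The proof rests on two lemmas. The first uses the subspaces behind the criteria of [4, 7], together with an iterated Cauchy–Schwarz argument of the kind used for matrix inequalities by Sturm [13].

**Lemma 3.2.** Let (1.1) be rapidly stabilizable and let $\gamma=2n4^n+1$. For large $\lambda$, $N_\lambda$ is smooth and $\lambda\partial_\lambda N_\lambda\le\gamma N_\lambda$. Hence $N_{a\lambda}\le a^\gamma N_\lambda$ for $a\ge1$.

*Proof.* Define $V_0=\{0\}$ and
$$V_{k+1}=V_k+\{f(z):x,\sigma_1(z),\dots,\sigma_d(z)\in V_k\}.$$
Then $V_{n+1}=V_n$. So the orthogonal projection $\pi$ onto $V_n^\perp$ satisfies $|\pi f(z)|\le K(|\pi x|+|\pi\sigma(z)|)$. It follows that $\frac d{ds}\mathbb E|\pi X|^2\ge-K\,\mathbb E|\pi X|^2$ for every control. Rapid stabilizability forces $V_n=\mathbb R^n$.

For $\lambda\ge1$, let $\nu$ be the larger of $1$ and the operator norm of $N_\lambda$. Put $\bar N=N_\lambda/\nu$, $\bar h=h_\lambda/\nu$, and
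$$a_k=\nu^{-1}+\max\{\bar N[e]:e\in V_k,\ |e|\le1\}\le2.$$
Fix $z$ as in the definition of $V_{k+1}$, and set $e=f(z)$ and $z'=(e,0)$. With $\bar h(\cdot,\cdot)$ the bilinear form of $\bar h$, (3.1) gives
$$\bar h(z)\le K\lambda\sqrt{a_k},\qquad\bar h(z')\le K\lambda,\qquad|\bar h(z,z')-\bar N[e]|\le K\lambda\sqrt{a_k}.$$
Since $\bar h\ge0$, Cauchy–Schwarz yields $\bar N[e]\le K\lambda a_k^{1/4}$. Using a fixed basis of $V_{k+1}$, we obtain $a_{k+1}\le K\lambda a_k^{1/4}$. Therefore $1\le a_n\le K\lambda^{4/3}\nu^{-4^{-n}}$, and so $\nu\le K\lambda^{2\cdot4^n}$.

By the Puiseux expansion, $\lambda\operatorname{tr}(N_\lambda^{-1}\partial_\lambda N_\lambda)=\lambda\partial_\lambda\log\det N_\lambda$ has a limit not exceeding $\gamma-1$. As $\partial_\lambda N_\lambda\ge0$, the assertion follows. ∎

**Lemma 3.3.** Let $A_1,A_2$ be real $n\times n$ matrices with spectra in the open left half-plane. Assume that $|\alpha/\beta|\notin[\frac12,2]$ for all eigenvalues $\alpha$ of $A_1$ and $\beta$ of $A_2$. Then, for every norm on $\mathbb R^n$,
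$$\|x\|\le L\sup_{s\ge0}\|e^{sA_1}x-e^{sA_2}x\|.$$

*Proof.* Consider the functions $\mu\mapsto\int_{[0,\infty)}e^{\mu s}\,\mathsf m(ds)$ on $\operatorname{Re}\mu\le0$, where $\mathsf m$ is a finite complex measure. They form a Banach algebra under the total variation norm. With $a=\max(|\alpha|,|\beta|)$, the function
$$g_{\alpha\beta}(\mu)=\frac{\alpha-a}{\alpha-\beta}\cdot\frac{\mu-\beta}{\mu-a}$$
belongs to this algebra and has norm at most $4\cdot3=12$. It equals $1$ at $\alpha$ and $0$ at $\beta$. Counting eigenvalues with multiplicity, set
$$g=1-\prod_\alpha\Big(1-\prod_\beta g_{\alpha\beta}\Big).$$
The Cayley–Hamilton theorem gives $g(A_1)=I$ and $g(A_2)=0$. Hence $x=\int(e^{sA_1}x-e^{sA_2}x)\,\mathsf m(ds)$ for a measure of total variation at most $1+(1+12^n)^n$. Take real parts. ∎

*Proof of Theorem 3.1.*

*Step 1: Separation of two spectra.* Let $A_\lambda=A+B\Theta_\lambda$. By (3.1), $2N_\lambda[x,A_\lambda x]\le-\lambda N_\lambda[x]$, so the eigenvalues of $A_\lambda$ have real part at most $-\lambda/2$. Their ordered moduli $m_1(\lambda),\dots,m_n(\lambda)$ are semialgebraic. Thus $m_i(\lambda)\sim a_i\lambda^{w_i}$ with $w_i\ge1$.

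For each pair $(i,j)$, the limit of $m_i(\theta\lambda)/m_j(\lambda)$ is $0$, $\infty$ or $(a_i/a_j)\theta^{w_i}$. It lies in $[\frac12,2]$ for at most one $\theta\in\{5^{-1},\dots,5^{-n^2-1}\}$. There are $n^2$ pairs, so we can fix $\theta$ in this set such that Lemma 3.3 applies to $A_\lambda$ and $A_{\theta\lambda}$ for all large $\lambda$.

*Step 2: A comparison matrix.* Let $x(s)=e^{sA_\lambda}x$ and $z(s)=(x(s),\Theta_\lambda x(s))$, and define
$$M[x]=\int_0^\infty h_{\theta\lambda}(z(s))\,ds.$$
Along this path $h_\lambda=0$. Since $N_{\theta\lambda}\le N_\lambda$, we get
$$h_{\theta\lambda}=h_{\theta\lambda}-h_\lambda\le-\frac d{ds}(N_\lambda-N_{\theta\lambda})[x(s)].$$
Hence $M\le N_\lambda-N_{\theta\lambda}$.

For a lower bound, subtract from $z(s)$ the corresponding path for the parameter $\theta\lambda$. The difference solves $\dot x=f(z)$ and has the state $e(s)=e^{sA_\lambda}x-e^{sA_{\theta\lambda}}x$. By the right-hand side of (3.1), the subtraction does not change the value of $h_{\theta\lambda}$. By the left-hand side, $\frac d{ds}N_{\theta\lambda}[e(s)]\le h_{\theta\lambda}(z(s))$. Since $e(0)=0$, we have $N_{\theta\lambda}[e(s)]\le M[x]$ for all $s$. Lemma 3.3 gives $N_{\theta\lambda}\le LM$, and Lemma 3.2 then gives
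$$cN_\lambda\le M\le N_\lambda-N_{\theta\lambda}.\tag{3.3}$$
Because $\theta_n\le\theta$, this proves (i).

*Step 3: Increasing the noise.* Let $Y=2N_\lambda-N_{\theta\lambda}-M$, so that $N_\lambda\le Y\le2N_\lambda$. On the graph of $\Theta_\lambda$ we have $2M[x,f(z)]=-h_{\theta\lambda}(z)$, and therefore
$$\begin{aligned}\mathcal A_1Y(z)&=-2\lambda N_\lambda[x]+\theta\lambda N_{\theta\lambda}[x]-|z|^2-M[\sigma(z)]\\&\le-\tfrac\lambda2Y[x]-|z|^2-\tfrac c2Y[\sigma(z)].\end{aligned}$$
By (3.2) and Lemma 3.2, the $(1+c/2)$-system is rapidly stabilizable and $N^{1+c/2}_{\lambda/2}\le2N_\lambda\le LN_{\lambda/2}$ for large $\lambda$.

By (3.2) again, lowering $\kappa$ preserves rapid stabilizability and lowers $N_\lambda^\kappa$. The constants $c,L$ are the same for all systems of dimension $n$. We may therefore repeat the preceding step, starting from intensity $\min(1,\kappa)$, until the intensity exceeds $\max(1,\kappa)$. The number of repetitions depends only on $n$ and $\kappa$. This proves (ii). ∎

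We now let the rate grow like $1/(T-s)$, a device used for deterministic finite-time stabilization by Zhou [20].

**Proposition 3.4.** Let (1.1) be rapidly stabilizable and let $\kappa>0$. On some interval $(0,r_0]$ there are $C^1$ functions $\underline N,\overline N$, both lying between $L_\kappa^{-1}N_{1/r}$ and $L_\kappa N_{1/r}$, such that
$$-\underline N'[x]+\mathcal A_\kappa\underline N(z)+|z|^2\ge0\quad\text{for all }z,\tag{3.4}$$
$$-\overline N'[x]+\mathcal A_\kappa\overline N(z)+|z|^2\le0\quad\text{on the graph of a continuous gain}.\tag{3.5}$$
Their least eigenvalues tend to $\infty$ as $r\to0$.

*Proof.* Take $\overline N(r)=N^\kappa_{\gamma/r}$. Lemma 3.2 gives $-\overline N'\le(\gamma/r)\overline N$. So (3.5) follows from (3.1) for the $\kappa$-system.

With $c$ from Theorem 3.1(i) and $a=\log(1/\theta_n)$, take
$$\underline N(r)=\frac1a\int_{\theta_nc/r}^{c/r}N_\lambda^\kappa\,\frac{d\lambda}\lambda.$$
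Then
$$-\underline N'(r)=\frac{N^\kappa_{c/r}-N^\kappa_{\theta_nc/r}}{ar}\ge\frac c{ar}N^\kappa_{c/r}\ge\frac1a\int_{\theta_nc/r}^{c/r}\lambda N_\lambda^\kappa\,\frac{d\lambda}\lambda.$$
Averaging the inequality $h_\lambda\ge0$ for the $\kappa$-system gives (3.4). The two-sided bounds follow from Theorem 3.1(ii) and Lemma 3.2, and the last assertion from Theorem 3.1(i). ∎

## 4. Moments of Optimal Controls

The two main results are as follows.

**Theorem 4.1.** For each $n$ there are $p_n>2$ and $L_n<\infty$ with the following property. If (H) holds and Problem (SLQ) is open-loop solvable, then $u^*$ is the outcome of an optimal gain $\Theta^*$ that is continuous on $[0,T)$, and
$$\|u^*\|_{p_n}^2\le L_n\|u^*\|_2^2+K|x|^2,\qquad(t,x)\in[0,T)\times\mathbb R^n.$$

**Theorem 4.2.** Under the same assumptions, let $T'<T$ and $\eta>0$. There is an optimal gain, equal to $\Theta^*$ on $[0,T']$, all of whose outcomes $u$ satisfy $\|u\|_p<\infty$ for every $p<\infty$. Moreover, $\|u-u^*\|_2\le\eta|x|$ whenever $t\le T'$.

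These assumptions are in force throughout the section. We first describe all optimal controls, using a stochastic analogue of the strongly reachable subspace of Hautus–Silverman [8].

Let $\mathbb V\subseteq\mathbb R^n$ be the smallest subspace such that
$$f(\mathcal Z_0)\subseteq\mathbb V,\quad\text{where}\quad\mathcal Z_0=\{z:\ x,\sigma_1(z),\dots,\sigma_d(z)\in\mathbb V,\ \ell(z)=0\}.\tag{4.1}$$
Let $\mathbb H$ be the $G$-orthogonal complement of $\mathbb V$, and let $\pi$ be the projection onto $\mathbb H$ along $\mathbb V$. We write $\bar x=\pi x$ and $\bar X=\pi X$.

**Proposition 4.3.** There is a smooth family of linear maps $\Lambda(s):\mathbb H\to\mathcal Z$, $s\in[0,T]$, such that an admissible pair $z=(X,u)$ is optimal if and only if
$$z-\Lambda\bar X\in\mathcal Z_0\ \text{ a.e.},\qquad X(T)\in\mathbb H.\tag{4.2}$$
For optimal pairs,
$$d\bar X=\bar A\bar X\,ds+\sum_j\bar C_j\bar X\,dW_j,\qquad\bar A=\pi f\Lambda,\quad\bar C_j=\pi\sigma_j\Lambda.\tag{4.3}$$
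Furthermore, $\Psi$ is $C^1$ on $[0,T)$, and $u^*$ is the outcome of an optimal gain $\Theta^*$ that is continuous on $[0,T)$.

*Proof.*

*Step 1: A regular problem on $\mathbb H$.* Choose a complement $\mathcal Z_1$ of $\mathcal Z_0$ in $\mathbb V\times\mathbb R^m$. Each $z$ decomposes as $z_0+(\bar x,0)+v$ with $z_0\in\mathcal Z_0$ and $v\in\mathcal Z_1$. The quantities $\pi f(z)$, $\pi\sigma(z)$ and $\ell(z)$ do not depend on $z_0$. Together with $G|_{\mathbb H}$, they define an LQ problem with state $\bar X$, control $v$ and cost $\bar J$. For every admissible pair,
$$J=\bar J+\mathbb E\,G[X(T)-\bar X(T)].\tag{4.4}$$

The form $|\bar x|^2+|\pi\sigma(z)|^2+\ell(z)$ has kernel $\mathcal Z_0$, so it dominates a positive multiple of $|\pi f(z)|^2$. Hence
$$\frac d{ds}\mathbb E|\bar X|^2\ge-K\,\mathbb E|\bar X|^2-\mathbb E\ell,$$
and $|\bar x|^2\le K\bar J$. The value matrix $\bar P(t)$ of the reduced problem is thus bounded and uniformly positive definite. So is the form $\ell(v)+\bar P[\pi\sigma(v)]$ on $\mathcal Z_1$.

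The local solution of the reduced Riccati equation equals $\bar P$, and by these bounds it extends to $[0,T]$. The unique optimal $v$ is therefore a smooth linear feedback of $\bar X$. Define $\Lambda(s)\bar x=(\bar x,0)+v$ with this $v$.

*Step 2: The value vanishes on $\mathbb V$.* Let $P(t)$ be the value matrix of Problem (SLQ), and let $P_\varepsilon(t)$ be that of the problem with weight $R+\varepsilon I$. Then $0\le P_\varepsilon\le KI$ and $P_\varepsilon\downarrow P$. The standard Riccati equation gives
$$\dot P_\varepsilon[x]+\mathcal A_1P_\varepsilon(z)+\ell(z)+\varepsilon|u|^2\ge0,\qquad z\in\mathcal Z.\tag{4.5}$$
Since minimizers exist and $G>0$, $\ker P(t)$ consists of the states that can be steered to zero with no running cost. By time invariance it shrinks as $t$ increases. So it equals a fixed subspace $\mathbb V'$ for $t<T$ close to $T$.

Suppose that $x,\sigma_j(z)\in\mathbb V'$ and $\ell(z)=0$. Evaluate (4.5) at $z-a(f(z),0)$ with $a>0$. Integrate over a compact interval on which $\ker P=\mathbb V'$, and let $\varepsilon\to0$. This gives $2a\int P[f(z)]\,ds\le Ka^2$. Letting $a\to0$, we find $f(z)\in\mathbb V'$. By minimality, $\mathbb V\subseteq\mathbb V'\subseteq\ker P(t)$ for all $t<T$.

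*Step 3: The two values agree.* Let $\bar X$ solve (4.3) from $(t,\bar x)$, put $\bar z=\Lambda\bar X$, and let $Y$ be the state component of $\bar z$. Then $\pi Y=\bar X$. The drift and diffusion of $Y$ differ from $f(\bar z)$ and $\sigma(\bar z)$ by square-integrable $\mathbb V$-valued processes.

Apply Itô's formula to $P_\varepsilon[Y]$ and use (4.5). By Step 2 and dominated convergence, those differences contribute nothing as $\varepsilon\to0$. Thus
$$P(t)[x]\le\mathbb E\int_t^s\ell(\bar z)+\mathbb EP(s)[\bar X(s)],\qquad s<T.$$
The zero control gives $P(s)\le G+o(1)I$ as $s\to T$, so $P(t)[x]\le\bar P(t)[\bar x]$. Now (4.4) yields equality, as well as the characterization (4.2). Equation (4.3) follows from (4.2).

*Step 4: The least-norm control.* An optimal pair starting from $x\in\mathbb V$ has $\bar X=0$. It takes values in $\mathcal Z_0$ and satisfies $X(T)=0$. By continuity of $X$, the state components of $\mathcal Z_0$ fill $\mathbb V$.

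With $U=\{w:(0,w)\in\mathcal Z_0\}$, the first condition in (4.2) therefore reads $u=\hat\Theta X+w$ with $w\in U$. Here $\hat\Theta$ is continuous on $[0,T]$ and has range in $U^\perp$. By (2.1), on each $[t,s]$ with $s<T$, the control $u^*$ is obtained by minimizing
$$\mathbb E\int_t^s\big(|\hat\Theta X|^2+|w|^2\big)+\mathbb E\Psi(s)[X(s)]$$
over $w$. This is a standard LQ problem with value matrix $\Psi$. Its Riccati equation gives the remaining assertions. ∎

If $\mathbb V=\{0\}$, then $\Theta^*=\hat\Theta$ is bounded and both theorems are immediate. Assume from now on that $\mathbb V\ne\{0\}$.

Write $\mathcal Z_0=\{(\xi,F\xi+w):\xi\in\mathbb V,\ w\in U\}$ with $F\xi\perp U$, and give $\mathbb V$ the squared norm $|\xi|^2+|F\xi|^2$ when applying Section 3. The $\mathcal Z_0$-valued pairs then form a time-invariant system with state $\xi$ and control $w$. By Step 4, all its states can be steered to zero. Let $N_\lambda$ refer to this system, and put
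$$\mathsf N(s)=N_{1/(T-s)}.$$
Since $\dim\mathbb V\le n$, the constants of Section 3 can be taken to depend only on $n$.

We next separate an optimal pair into a part determined by $\bar X$ and a part in $\mathcal Z_0$. Fix $t_0<T$ close to $T$, and let $\Phi$ be the fundamental solution of (4.3) with $\Phi(t_0)=I$. We require that $T-t_0<r_0$ in Proposition 3.4 for $\kappa=\frac14$ and $\kappa=4$, that $(T-t_0)^2|(A,B)|^2\le\frac12$, and that
$$2(\mathbb E\Phi)(\mathbb E\Phi)^\top-\mathbb E(\Phi\Phi^\top)\ge\tfrac12I\quad\text{on }[t_0,T].\tag{4.6}$$
For $\bar x\in\mathbb H$, let $\mathbf z(s)\bar x$ be the least-norm optimal pair starting from $(t_0,\bar x)$. Define
$$\Gamma=(\Gamma^x,\Gamma^u)=(\mathbb E\mathbf z)(\mathbb E\Phi)^{-1},\qquad\Delta_j=\sigma_j\Gamma-\Gamma^x\bar C_j.$$
These functions are continuous on $[t_0,T)$ and square-integrable. By (4.2), $\Gamma-\Lambda$ maps into $\mathcal Z_0$, $\Gamma^x(T)\bar x=\bar x$, and $\Delta_j$ maps into $\mathbb V$. Taking expectations in (1.1) and (4.3) gives $\dot\Gamma^x=f\Gamma-\Gamma^x\bar A$.

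For $t\ge t_0$, the optimal pairs are therefore exactly the processes $z=\Gamma\bar X+\zeta$ of the following form. The process $\bar X$ solves (4.3), $\zeta$ is square-integrable and $\mathcal Z_0$-valued, and its state component $\xi=X-\Gamma^x\bar X$ satisfies
$$d\xi=f(\zeta)\,ds+\sum_j\tau_j\,dW_j,\qquad\tau_j=\sigma_j(\zeta)+\Delta_j\bar X,\qquad\xi(T)=0.\tag{4.7}$$

**Proposition 4.4.** The function
$$\varrho(t)=\int_t^T\Big(|\Gamma|^2+\sum_j\operatorname{tr}(\Delta_j^\top\mathsf N\Delta_j)\Big)ds$$
is finite on $[t_0,T]$. Every optimal pair with initial time $t\ge t_0$ satisfies
$$\mathsf N(t)[\xi(t)]+\mathbb E\int_t^T\mathsf N[\tau]\,ds\le L\|u\|_2^2+K\varrho(t)|\bar x|^2.\tag{4.8}$$

*Proof.* Use (3.4) with $\kappa=\frac14$, and put $Y(s)=\underline N(T-s+\epsilon)$ for small $\epsilon>0$. Itô's formula and (4.7) give
$$Y(t)[\xi(t)]+\mathbb E\int_t^T\big(Y[\tau]-\tfrac14Y[\sigma(\zeta)]\big)ds\le\mathbb E\int_t^T|\zeta|^2ds.\tag{4.9}$$

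First take the pairs $\mathbf z\bar x$ starting at $t_0$. For these, $\mathbb E\zeta=0$. Splitting $\tau$ into its mean and its fluctuation, we get
$$\mathbb EY[\tau]\ge Y[\Delta\,\mathbb E\bar X]+\tfrac12\mathbb EY[\sigma(\zeta)]-\mathbb EY[\Delta(\bar X-\mathbb E\bar X)].$$
Sum over $\bar x$ in an orthonormal basis of $\mathbb H$. By (4.6) and (4.9), $\int_{t_0}^T\sum_j\operatorname{tr}(\Delta_j^\top Y\Delta_j)\,ds$ is bounded independently of $\epsilon$. Fatou's lemma gives $\varrho(t_0)<\infty$.

For a general optimal pair, insert $Y[\sigma(\zeta)]\le2Y[\tau]+2Y[\Delta\bar X]$ into (4.9). We have $Y\le L\mathsf N$ and $\mathbb E|\bar X(s)|^2\le K|\bar x|^2$. Letting $\epsilon\to0$ therefore gives (4.8) with $\mathbb E\int|\zeta|^2$ in place of $\|u\|_2^2$.

Finally, $\xi(s)=-\mathbb E(\int_s^Tf(\zeta)\mid\mathcal F_s)$, so $\mathbb E\int|\xi|^2\le\frac12\mathbb E\int|\zeta|^2$ by the choice of $t_0$. Hence
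$$\mathbb E\int_t^T|\zeta|^2\le2\,\mathbb E\int_t^T|u-\Gamma^u\bar X|^2\le4\|u\|_2^2+K\varrho(t)|\bar x|^2.\qquad∎$$

**Proposition 4.5.** For each $p\ge2$ there is $t_p\in[t_0,T)$, with $t_2=t_0$, and a continuous gain $\Theta_{(p)}$ on $[t_p,T)$ whose outcomes are optimal and satisfy
$$\|u\|_p^2\le L_p\,\mathsf N(t)[x-\Gamma^x(t)\bar x]+K_p\varrho(t)|\bar x|^2,\qquad t\ge t_p.\tag{4.10}$$

*Proof.* Use (3.5) with $\kappa=2p$. In the differential equation of (4.7), let $\zeta$ be the corresponding feedback of $\xi$. Since $\xi$ and $\bar X$ are linear functions of $X$, this defines a gain for (1.1).

The drift $a$ of $Z=\overline N(T-s)[\xi]+\int_t^s|\zeta|^2$ satisfies
$$a+(p-2)\overline N[\tau]\le(p-1)\overline N[\tau]-2p\,\overline N[\sigma(\zeta)]\le2p\,\overline N[\Delta\bar X].$$
The coefficients of (4.3) are bounded, so $\|\bar X(s)\|_{L^p(\Omega)}\le K_p|\bar x|$. Lemma 2.2 now bounds $\|Z(s)\|_{L^{p/2}(\Omega)}$ by the right-hand side of (4.10), uniformly in $s<T$.

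Thus $\zeta$ is square-integrable. Also $\xi(T)=0$, because the least eigenvalue of $\overline N$ tends to $\infty$. So the outcome is optimal. Adding the bound $\|\Gamma^u\bar X\|_p^2\le K_p\varrho(t)|\bar x|^2$ gives (4.10). ∎

*Proof of Theorem 4.1.* Let $t\ge t_0$ and let $z$ be the least-norm optimal pair. By (4.10) with $p=2$,
$$\Psi(s)[y]\le L\,\mathsf N(s)[y-\Gamma^x(s)\pi y]+K|\pi y|^2,\qquad y\in\mathbb R^n.$$
For $y=\sigma_j(z)$ we have $\pi y=\bar C_j\bar X$ and $y-\Gamma^x\pi y=\tau_j$. Thus (4.8) yields
$$\Psi_1(t)[x]:=\mathbb E\int_t^T\Psi[\sigma(z)]\,ds\le\beta\,\Psi(t)[x]+K|\bar x|^2,\tag{4.11}$$
where $\beta$ depends only on $n$.

The matrix $\Psi_1$ solves a linear Lyapunov equation on $[t_0,T)$. By its definition and (2.1), the process
$$Z=(\Psi+\Psi_1)[X]+\int_t^s|u^*|^2$$
has drift $a=-\Psi[\sigma(z)]$. Choose
$$p_n=2+\frac1{1+\beta}.$$
Applying (4.11) at time $s$ to the vectors $\sigma_j(z)$, we find
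$$a+(p_n-2)(\Psi+\Psi_1)[\sigma(z)]\le K|\bar X|^2.$$
Lemma 2.2 and monotone convergence give $\|u^*\|_{p_n}^2\le(1+\beta)\Psi(t)[x]+K|x|^2$.

For $t<t_0$, the gain $\Theta^*$ is bounded on $[0,t_0]$. Conditioning on $\mathcal F_{t_0}$ then gives $\|u^*\|_{p_n}\le K|x|$. ∎

*Proof of Theorem 4.2.* Put $\Upsilon(s)=\Psi(s)+\varrho(s)I$. Combine (4.10) with (4.8) for $u^*$. For each integer $k\ge3$ there is $K_k\ge1$ such that the outcomes of $\Theta_{(k)}$ satisfy
$$\|u\|_k^2\le K_k\Upsilon(t)[x],\qquad t\ge t_k.\tag{4.12}$$

We construct times $s_k\uparrow T$ and optimal gains $\Theta^k$ whose outcomes have $\|u\|_k<\infty$. Start with $s_2=\max(T',t_0)$ and $\Theta^2=\Theta^*$.

Given $\Theta^k$, its states are bounded in $L^k(\Omega)$ by the Burkholder–Davis–Gundy inequality. By (2.1) and $\varrho(T)=0$, they satisfy $\Upsilon(s)[X(s)]\to0$ in $L^{k/2}(\Omega)$ as $s\to T$. The convergence is uniform over $t\le s_k$ and $|x|\le1$. Indeed, $X(s_k)$ is uniformly bounded in $L^k$ and is independent of the linear flow after $s_k$. Choose $s_{k+1}>\max(s_k,t_{k+1},T-1/k)$ so that, for these initial pairs,
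$$K_{k+1}\big\|\Upsilon(s_{k+1})[X(s_{k+1})]\big\|_{L^{k/2}(\Omega)}\le4^{-k}\eta^2.\tag{4.13}$$
Let $\Theta^{k+1}$ equal $\Theta^k$ before $s_{k+1}$ and $\Theta_{(k+1)}$ afterwards. It is optimal by (4.2), and its outcomes have finite $(k+1)$-th moments by (4.12).

Conditioning at $s_{k+1}$ and using (4.12)–(4.13), we see that for $t\le s_k$ the outcome $u^{k+1}$ satisfies
$$\|u^{k+1}\mathbf 1_{[s_{k+1},T]}\|_k\le2^{-k}\eta|x|.$$
The gains $\Theta^k$ stabilize on compact subsets of $[0,T)$. Let $u$ be an outcome of the limit gain. Then $u=u^{k+1}$ on $[s_{k+1},s_{k+2})$, so summing the last estimate over large $k$ gives $\|u\|_p<\infty$ for every $p$. The same estimate gives $\|u^k-u\|_2\to0$, so $u$ is optimal.

For $t\le T'$, (2.1) and (4.13) give $\|u^*\mathbf 1_{[s_3,T]}\|_2\le\eta|x|/4$. Hence
$$\|u-u^*\|_2\le\Big(\tfrac14+\sum_{k\ge2}2^{-k}\Big)\eta|x|\le\eta|x|.\qquad∎$$

**Remark 4.6.** The feedback representation was proved directly, without using [16, Theorem 4.4]. For time-dependent coefficients that statement needs a qualification, because a gain may have to blow up before $T$. This happens for $dX=\mathbf 1_{[0,T/2]}(s)\,u\,ds$ with $J=\mathbb E|X(T)|^2$.

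## 5. Two Examples

The first example shows that the exponent in Theorem 4.1 must depend on the dimension. The second shows that $G>0$ cannot be weakened to $G\ge0$. In both, $r=T-s$.

**Example 5.1.** Let $n\ge4$ and $q=2^{n-1}$. With $2n-2$ independent Brownian motions $W_i,W_i'$, consider
$$dX_i=u_i\,ds+u_{i+1}\,dW_i\quad(i<n),\qquad dX_n=u_n\,ds+\sum_{i<n}X_i\,dW_i',$$
and $J=\mathbb E|X(T)|^2$. We claim that the problem is open-loop solvable and that
$$\|u^*\|_p=\infty\quad\text{for all }x\ne0\text{ and }p\ge2+\frac{10}{q-6}.\tag{5.1}$$

*Step 1: Asymptotics of $\Psi$.* For $N=\operatorname{diag}(N_i)>0$, the minimum over $u$ of the form $\mathcal E$ in Lemma 2.3 is $\sum_i\mathcal E_ix_i^2$, where
$$\mathcal E_i=-N_i'+\mathbf 1_{\{i<n\}}N_n-\frac{N_i^2}{1+N_{i-1}},\qquad N_0=0.$$
Let $a_i=q(1-2^{-i})$ for $i<n$ and $a_n=q$. Put
$$b_n=\big(q(2q-1)\big)^{q/2},\qquad b_{n-1}=b_n/q,\qquad b_i=b_n^{1-2^{-i}}\quad(i\le n-2).$$
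For $N_i=b_ir^{-a_i}$, the leading positive and negative terms of each $\mathcal E_i$ cancel as $r\to0$.

Now multiply $N_i$ by $\exp(\epsilon e_i)$, where $e_i=1-3^{-i}$ for $i<n$ and $e_n=1$. The leading positive terms acquire factors $\exp(\epsilon e)$ with $e\le1$. The leading negative term acquires such a factor with $e=2e_i-e_{i-1}>1$. So, for small $r$, all the $\mathcal E_i$ have the sign of $-\epsilon$.

By Lemma 2.3, every state can be steered to zero, and $\Psi$ lies between these perturbed matrices for small $r$. Moreover, $\Psi$ is diagonal, since a sign change of $(X_i,u_i)$ can be absorbed by sign changes of the Brownian motions. Therefore
$$\Psi_i\sim b_ir^{-a_i}.$$
By Step 4 of Proposition 4.3, $\Psi$ solves $\mathcal E_i=0$, and $u_i^*=-k_iX_i$ with $k_i=\Psi_i/(1+\Psi_{i-1})$.

*Step 2: The derivative of $\Psi$.* Let $M_i=d\Psi_i/ds$ and $M_0=0$. By time invariance, $M_i\ge0$. The equations $\mathcal E_i=0$ give
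$$M_n\sim qb_nr^{-q-1},\qquad M_{n-1}\sim(q-1)b_{n-1}r^{-q},\qquad M_i=o(r^{-q})\quad(i\le n-2).$$
Differentiating them gives
$$\dot M_i=2k_iM_i-k_i^2M_{i-1}-\mathbf 1_{\{i<n\}}M_n.\tag{5.2}$$
Since $M_n>0$, (5.2) excludes an interior zero of any $M_i$ with $1\le i<n$.

We also have
$$rM_i\le K\Psi_i\quad\text{near }T.\tag{5.3}$$
This is clear for $i\ge n-1$. For $i\le n-2$ we use induction on $i$. Here $k_i$ is of order $r^{a_i-q}\ge r^{-2}$. By (5.2) and the induction hypothesis, $m_i=r^{a_i+1}M_i$ satisfies $\dot m_i\ge k_i(m_i-K)$ near $T$. If $m_i$ exceeded $K$ there, it would grow faster than any power of $1/r$. This contradicts $M_i=o(r^{-q})$.

*Step 3: An entropy estimate.* Start from $x\ne0$ at a time $t$ close to $T$. Solutions of the linear closed-loop equation do not reach zero before $T$. Set
$$Y=M_nX_n^2,\qquad Z=\sum_{i<n}M_iX_i^2,\qquad\Sigma=Y+Z>0,$$
$$\mu=k_n^2M_{n-1}/M_n,\qquad\phi=M_n\sum_{i<n}X_i^2.$$
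By (5.2), the drifts of $Y$ and $Z$ are $\phi-\mu Y$ and $\mu Y-\phi$. Their martingale parts are orthogonal, and $d\langle Y\rangle=4Y\phi\,ds$. In particular, $\Sigma$ is a martingale on $[t,T)$. We normalize $x$ so that $\Sigma(t)=1$.

Step 2 gives $r\mu\to q-1$ and $rM_n/\max_{i<n}M_i\to q^2/(q-1)$. So $\phi\ge\mu Z$ when $t$ is close enough to $T$.

Let $\vartheta=Y/\Sigma$ and $H=\Sigma\log\Sigma+YZ/(2\Sigma)$. Then
$$H_Y-H_Z=\tfrac12-\vartheta,\qquad H_{YY}=\frac{2\vartheta-\vartheta^2}\Sigma\ge\frac\vartheta\Sigma,\qquad H_{ZZ}=\frac{1-\vartheta^2}\Sigma\ge0.$$
The drift of $H$ is therefore at least
$$\phi\big(\tfrac12-\vartheta+2\vartheta^2\big)-\mu Y\big(\tfrac12-\vartheta\big)\ge\mu\Sigma\big(\tfrac12-2\vartheta(1-\vartheta)^2\big)\ge\tfrac{11}{54}\mu\Sigma.$$
It follows that
$$\mathbb E(\Sigma\log\Sigma)\ge\big(\tfrac{11}{54}(q-1)-o(1)\big)\log(1/r).$$

For $\rho=p/2$, Jensen's inequality under the probability $\Sigma\,d\mathbb P$ gives
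$$\mathbb E\Sigma^\rho\ge\exp\{(\rho-1)\mathbb E(\Sigma\log\Sigma)\}.$$
The condition on $p$ in (5.1) says that $(\rho-1)(q-1)/5\ge\rho$. Since $\frac{11}{54}>\frac15$, we get $\mathbb E(r\Sigma)^\rho\to\infty$. But (5.3) and (2.1) give $\mathbb E(r\Sigma)^\rho\le K\|u^*\|_p^p$. This proves (5.1) for $t$ near $T$. Earlier initial times follow by conditioning.

**Example 5.2.** Let $d=1$, $n=6$, $J=\mathbb E\big(X_4(T)^2+X_6(T)^2\big)$, and
$$\begin{aligned}dX_1&=u_1\,ds+u_2\,dW,&dX_2&=2u_1\,dW,\\ dX_3&=X_2\,ds+2X_1\,dW,&dX_4&=X_3\,ds+\tfrac12X_1\,dW,\\ dX_5&=u_2\,dW,&dX_6&=X_5\,ds-X_1\,dW.\end{aligned}$$
The processes $X_4+rX_3+\frac12r^2X_2$ and $X_6+rX_5$ are martingales. Up to a term independent of $u$, the cost is therefore
$$\mathbb E\int_t^T\Big[\big(r^2u_1+(\tfrac12+2r)X_1\big)^2+(ru_2-X_1)^2\Big]ds.$$
This vanishes exactly for the feedback
$$u_1=-\Big(\frac1{2r^2}+\frac2r\Big)X_1,\qquad u_2=\frac{X_1}r.$$
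Under this feedback,
$$\frac d{ds}\mathbb E|X_1|^p=\Big(\frac{p(p-2)}{2r^2}-\frac{2p}r\Big)\mathbb E|X_1|^p.$$
For $p=2$ we get $\mathbb EX_1^2=O(r^4)$. So the outcome is admissible, and it is the unique optimal control.

For $p>2$ and $x_1\ne0$, we have $\mathbb E|X_1(s)|^p\to\infty$. The Burkholder–Davis–Gundy inequality then gives $\|u^*\|_p=\infty$. Thus both Theorem 4.1 and Theorem 4.2 fail for this problem, although $\ell=0$ and $G\ge0$.

**Remark 5.3.** We have not determined the best exponent in Theorem 4.1. The value of $p_n-2$ given by the proof is far below the upper bound in (5.1). We also do not know whether the best exponent tends to $2$ when only one Brownian motion is allowed. In that case Example 1.1 excludes $p=3$.
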